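# The limits of residual-based time adaptivity in parabolic 4D-var: sharp orders for maximum marking and lower bounds for monotone marking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gräßle and Marquardt compute the 4D-var initial state of a linear parabolic equation from a space-time elliptic problem. They discretize it by piecewise linear functions in time and bisect intervals according to a residual indicator. We determine the accuracy which this cycle can guarantee with $N$ intervals. We treat the unconstrained, fully observed problem with a self-adjoint, time-independent operator and without spatial discretization. The trust coefficient satisfies $0<\alpha\le1$, the model defect is bounded in $L^2$, and the background mismatch is bounded in $H^1_0$.

For maximum marking from a fixed equidistant grid, the worst-case $L^2$ error of the initial state is $N^{-3/2}(\alpha+N^{-3/2})^{-1/2}$ up to constants. The order is therefore $3/2$ for fixed $\alpha$ and $3/4$ uniformly in $\alpha$. Among all deterministic rules which start from an equidistant grid, read only the indicators and mark larger ones first, the best worst-case error is $N^{-2}\sqrt{\log N}$ for fixed $\alpha$, and the best uniform order is still $3/4$. Dörfler marking with a bulk parameter above $0.805$ misses this uniform order. We also give smooth data for a heat equation on which the equidistant grid has error $O(N^{-2})$, while maximum marking has error at least $cN^{-3/2}(\log N)^{-3}$ for all large $N$.

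**Keywords:** Data assimilation, initial control, time adaptivity, marking strategies, lower bounds

**MSC Classification:** 49M41, 65M15, 65M50, 65Y20

## Novelty statement

For the semi-time discrete method of [14] and the data class described above, this paper contributes:

- an a-posteriori estimate for the initial state by the *largest* local indicator, with the optimal dependence on $\alpha$ and on the maximal step size;
- matching upper and lower bounds for the cycle with maximum marking, simultaneously in $N$, $\alpha$ and the size of the initial grid;
- a lower bound for all monotone marking rules, together with a rule which attains it;
- a lower bound for Dörfler marking whose exponent depends on the bulk parameter;
- a fixed smooth example in which maximum marking loses half an order against the equidistant grid.

## 1 Introduction

### 1.1 Problem statement and objective

Let $\Omega\subset\mathbb R^d$ be a bounded domain. We normalize the assimilation window to $[0,1]$ and put $\Omega_T=(0,1)\times\Omega$. Given observations $y^{(d)}$, a background guess $y^{(b)}$ and a trust coefficient $\alpha\in(0,1]$, the 4D-var initial state $u$ minimizes

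$$
\frac12\|y(v)-y^{(d)}\|_{L^2(\Omega_T)}^2+\frac\alpha2\|v-y^{(b)}\|_{L^2(\Omega)}^2 \tag{1}
$$

over $v\in L^2(\Omega)$. Here $y(v)$ solves $y_t+\mathcal Ay=f$, $y(0)=v$, with homogeneous Dirichlet conditions, and $\mathcal A$ is a self-adjoint elliptic operator of second order.

Gräßle and Marquardt [14] characterize the adjoint state $p$ of (1) by an elliptic problem in space-time and recover $u=y^{(b)}-p(0)/\alpha$. For the piecewise linear approximation $p_{\mathcal T}$ on a time grid $\mathcal T$ they prove

$$
\|p(0)-p_{\mathcal T}(0)\|_{L^2(\Omega)}^2\le C\sum_{I\in\mathcal T}\eta_{\mathcal T}(I)^2 \tag{2}
$$

with residual indicators $\eta_{\mathcal T}(I)$, and they use these indicators to refine the grid. Their experiments favor small $\alpha$, show a large gap between the two sides of (2), and show a benefit of adaptivity mainly for few intervals or steep data. No convergence order is given.

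Our objective is to find out how accurate this procedure is for $u$, and how much a different marking rule could gain. Put $\sigma=\alpha+N^{-3/2}$. For the data class (6) and at most $N$ intervals, we obtain the following worst-case errors in $L^2(\Omega)$. Each entry is both an upper and a lower bound, up to constants.

| Time grid | Worst-case error | Fixed $\alpha$ | Supremum over $\alpha$ |
|---|---|---|---|
| Equidistant | $N^{-3/2}(\alpha+N^{-1})^{-1}$ | $N^{-3/2}$ | $N^{-1/2}$ |
| Maximum marking, fixed initial grid | $N^{-3/2}\sigma^{-1/2}$ | $N^{-3/2}$ | $N^{-3/4}$ |
| Best monotone rule, best equidistant initial grid | $N^{-2}\sigma^{-1}\sqrt{\log(1+N\sigma)}$ | $N^{-2}\sqrt{\log N}$ | $N^{-3/4}$ |

A rule is called monotone if it never marks an interval while leaving one with a larger indicator unmarked.

### 1.2 Paper organization

Section 2 fixes the setting and defines the marking rules. Section 3 sharpens (2) and derives the upper bound for the cycle. Section 4 contains the lower bounds and the smooth example. The first row of the table is Remark 4.2, and the other two rows are Corollary 4.4. Section 5 lists the questions which remain open.

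### 1.3 Related work

The closest work is [14], which builds on reformulations and time indicators for distributed control [1, 13]. Other a-posteriori bounds for parabolic data assimilation are given in [7, 15]. We are not aware of earlier convergence orders or lower bounds for the cycle of [14].

Maximum marking for one-dimensional problems was analyzed in [2], and bulk marking was introduced in [11]. For rate optimality in the energy norm we refer to [5] and, for standard maximum marking, to the recent paper [16]. These results do not determine the error of $p(0)/\alpha$. Moreover, the present indicator contains $\mathcal A^2p_{\mathcal T}$, which the energy norm does not control. A loss of order for large bulk parameters was shown in [10] for an abstract example that does not come from a differential equation. It is well known that an energy indicator need not suit a particular output. This motivates goal-oriented methods [3, 12], which change the indicator. We keep the indicator and compute the exact loss.

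Several of our tools have precedents. The duality argument is that of [3], and Green's functions are used for robust maximum-norm estimates in [8]. Lemma 3.2 is a reaction-diffusion analogue of the maximal function bound for orthogonal spline projections [6, 18]. The counting of bisected intervals goes back to [4], and its combination with a maximal function appears in [9]. Data which leave a Galerkin solution unchanged under refinement are familiar from [17].

## 2 Framework for the time adaptive method

This section contains no new results. We write the method of [14] in the eigenbasis of $\mathcal A$ and then specify the adaptive cycle.

### 2.1 Notation and governing dynamics

Let $\mathcal Av=-\nabla\cdot(A\nabla v)+a_0v$ have bounded, time-independent coefficients with $A$ symmetric, and let it be coercive on $H_0^1(\Omega)$. Denote its eigenvalues by $0<\lambda_1\le\lambda_2\le\dots$ and its orthonormal eigenfunctions by $\varphi_m$. A subscript $m$ denotes the coefficient of $\varphi_m$.

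By the min-max principle, $\lambda_m$ lies between two positive multiples of $m^{2/d}$. Hence there is $\Lambda\ge1$ such that

$$
[x,\Lambda x]\ \text{ contains an eigenvalue for every }x\ge1. \tag{3}
$$

We assume $f\in L^2(\Omega_T)$, $y^{(b)}\in H_0^1(\Omega)$ and $y^{(d)}\in H^1(0,1;L^2(\Omega))\cap L^2(0,1;D(\mathcal A))$. The *model defect* and the *background mismatch* are

$$
r=f-y^{(d)}_t-\mathcal Ay^{(d)},\qquad b=y^{(b)}-y^{(d)}(0).
$$

The optimality system of (1) consists of the state equation and

$$
-p_t+\mathcal Ap=y-y^{(d)},\qquad p(1)=0,\qquad u=y^{(b)}-p(0)/\alpha,
$$

see [14, Section 3.2]. Applying $\partial_t+\lambda_m$ to the $m$-th coefficient of the adjoint equation gives

$$
-p_m''+\lambda_m^2p_m=r_m,\qquad -p_m'(0)+(\lambda_m+\alpha^{-1})p_m(0)=b_m,\qquad p_m(1)=0.
$$

On $X=\{v\in H^1(0,1):v(1)=0\}$ define

$$
B_\lambda(v,w)=\int_0^1(v'w'+\lambda^2vw)\,dt+(\lambda+\alpha^{-1})v(0)w(0).
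$$

Then $p_m\in X$ is the solution of

$$
B_{\lambda_m}(p_m,v)=\int_0^1r_mv\,dt+b_mv(0)\qquad\forall v\in X. \tag{4}
$$

A grid $\mathcal T$ has nodes $0=\tau_0<\dots<\tau_n=1$, intervals $I_j=(\tau_{j-1},\tau_j]$ and steps $h_j=|I_j|$. We add the point $0$ to $I_1$. Let $X_{\mathcal T}\subset X$ be the piecewise linear functions and $\Pi_{\mathcal T}$ the nodal interpolation.

The coefficients of $p_{\mathcal T}$ are the Galerkin solutions of (4) in $X_{\mathcal T}$, and $u_{\mathcal T}=y^{(b)}-p_{\mathcal T}(0)/\alpha$. This is the semi-time discrete mixed method of [14, Section 4.1], whose auxiliary variable equals $\mathcal Ap_{\mathcal T}$. Its residual and indicators are

$$
R_{\mathcal T}=r-\mathcal A^2p_{\mathcal T},\qquad \eta_{\mathcal T}(I)=|I|\,\|R_{\mathcal T}\|_{L^2(I\times\Omega)},\qquad \eta_{\mathcal T}^{\max}=\max_{I\in\mathcal T}\eta_{\mathcal T}(I). \tag{5}
$$

The error $u-u_{\mathcal T}$ depends on the data only through $(r,b)$. We measure it on the class

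$$
\mathcal D=\big\{(r,b):\ \|r\|_{L^2(\Omega_T)}^2+\|\mathcal A^{1/2}b\|_{L^2(\Omega)}^2\le1\big\}. \tag{6}
$$

Every such pair occurs with $f=0$: take $y^{(b)}=b$ and let $y^{(d)}$ solve $y_t+\mathcal Ay=-r$, $y(0)=0$.

### 2.2 Adaptive cycle and marking rules

**Definition 2.1 (Adaptive cycle).** Let $N\ge N_0\ge1$, and let $\mathcal T_0$ be the equidistant grid with $N_0$ intervals. In step $\ell$, a *marking rule* selects a nonempty set $\mathcal M_\ell\subset\mathcal T_\ell$. The selection is a deterministic function of $\alpha$, $N$ and the grids and indicator values of steps $0,\dots,\ell$. Bisecting each marked interval once gives $\mathcal T_{\ell+1}$. The output $\mathcal T_L$ is the last grid with at most $N$ intervals. The worst-case error of the rule is

$$
E(N,N_0,\alpha)=\sup_{(r,b)\in\mathcal D}\|u-u_{\mathcal T_L}\|_{L^2(\Omega)}.
$$

**Definition 2.2 (Types of rules).** Write $\eta_\ell(I)=\eta_{\mathcal T_\ell}(I)$ and $\eta_\ell^2=\sum_I\eta_\ell(I)^2$. A rule is

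- of *maximum type* with $\vartheta\in(0,1]$ if $\eta_\ell(I)\ge\vartheta\,\eta^{\max}_{\mathcal T_\ell}$ for all $I\in\mathcal M_\ell$;
- *selective* with $\kappa\in(0,1]$ if $\eta_\ell(I)^2\ge\kappa\,\eta_\ell^2/\#\mathcal T_\ell$ for all $I\in\mathcal M_\ell$;
- *monotone* if $I\in\mathcal M_\ell$ and $\eta_\ell(J)>\eta_\ell(I)$ imply $J\in\mathcal M_\ell$;
- of *Dörfler type* with $\theta\in(0,1]$ if $\sum_{I\in\mathcal M_\ell}\eta_\ell(I)^2\ge\theta\,\eta_\ell^2$.

Rules of maximum type are selective with $\kappa=\vartheta^2$. The computations in [14] bisect one interval with the largest indicator, which is monotone and of maximum type.

Standard Dörfler marking takes intervals in decreasing order of their indicators until the last inequality holds. It is monotone. For $\theta<1$ it is also selective with $\kappa=1-\theta$. Indeed, the last marked interval and the unmarked ones together carry at least $(1-\theta)\eta_\ell^2$, and the former has the largest indicator among them.

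Our bounds involve the function

$$
\Psi(h,\sigma)=\frac{\sqrt{h\log(1+\sigma/h)}}{\sigma}.
$$

It increases in $h$, while $\Psi(h,\sigma)/\sqrt h$ decreases in $h$. It also satisfies

$$
\log 2\cdot\frac{\min(h,\sigma)}{\sigma^2}\le\Psi(h,\sigma)^2\le\frac1\sigma. \tag{7}
$$

## 3 Error bounds by the largest indicator

The indicators depend on the discrete solution, so they need not decrease under refinement. We handle this in two steps. Section 3.1 bounds the residuals of all grids by one function. Section 3.2 gives an error estimate which remains valid on every later grid. The two are combined in Section 3.3.

In this section, $C$ denotes absolute constants. Lemmas 3.1 and 3.3 and the pointwise bound in Lemma 3.2 concern a single mode, so we drop the index $m$ there and write $B=B_\lambda$. We put

$$
s_j(\lambda)=\min(1,\lambda h_j),\qquad D_j(\lambda)=\prod_{i<j}\frac1{1+s_i(\lambda)}.
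$$

Since $D_j-D_{j+1}=s_jD_j/(1+s_j)$, we have

$$
\sum_js_j(\lambda)D_j(\lambda)\le2. \tag{8}
$$

### 3.1 Discrete Green's functions

**Lemma 3.1.** *Let $0\le k<n$, and let $g\in X_{\mathcal T}$ solve $B(g,v)=v(\tau_k)$ for all $v\in X_{\mathcal T}$. Put $g_j=g(\tau_j)$, and let $\hat g\in X_{\mathcal T}$ have the nodal values $|g_j|$. Then*

*(a) $(\lambda+\alpha^{-1})|g_0|+\frac{\lambda^2}3\int_0^1\hat g\,dt\le1$;*

*(b) $|g_{j-1}|\le|g_j|$ for $1\le j\le k$;*

*(c) $|g_j|\le|g_{j-1}|/(1+s_j)$ for $j>k$.*

*Proof.* The element matrix of $I_j$ has diagonal entries $d_j=h_j^{-1}+\lambda^2h_j/3$ and off-diagonal entries $e_j=-h_j^{-1}+\lambda^2h_j/6$. They satisfy $d_j-|e_j|\ge\lambda^2h_j/6$. Put $d_0=\lambda+\alpha^{-1}$ and $e_0=g_{-1}=0$. The equation at node $j$ gives

$$
(d_j+d_{j+1})|g_j|\le|e_j||g_{j-1}|+|e_{j+1}||g_{j+1}|+\mathbf 1_{j=k},\qquad0\le j<n. \tag{9}
$$

Summing over $j$ and using $g_n=0$, we obtain

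$$
d_0|g_0|+\sum_{j=1}^n(d_j-|e_j|)(|g_{j-1}|+|g_j|)\le1.
$$

This implies (a).

If $j<k$ and $|g_{j-1}|\le|g_j|$, then (9) yields $d_{j+1}|g_j|\le|e_{j+1}||g_{j+1}|$ and hence $|g_j|\le|g_{j+1}|$. Induction from $j=0$ proves (b).

Claim (c) is trivial for $j=n$. For $k<j<n$, test with the function in $X_{\mathcal T}$ which vanishes on $[0,\tau_{j-1}]$ and equals $g$ on $[\tau_j,1]$. This gives

$$
0=e_jg_{j-1}g_j+d_jg_j^2+\int_{\tau_j}^1(g'^2+\lambda^2g^2)\,dt.
$$

The integral is at least $-2\lambda\int_{\tau_j}^1gg'\,dt=\lambda g_j^2$. With $x=\lambda h_j$ it follows that

$$
|g_j|\le\frac{|1-x^2/6|}{1+x+x^2/3}\,|g_{j-1}|.
$$

The quotient is at most $1/(1+x)$ for $x\le\sqrt6$, and at most $1/2$ otherwise. ∎

Let $\mathfrak Mv(t)$ be the supremum of the averages of $|v|$ over the subintervals of $[0,1]$ which contain $t$. The Hardy–Littlewood theorem states that $\|\mathfrak Mv\|_{L^2(0,1)}\le C\|v\|_{L^2(0,1)}$.

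**Lemma 3.2 (Grid-independent majorant).** *For every mode, every grid and every $t\in(0,1)$,*

$$
\lambda^2|p_{\mathcal T}(t)|\le6\,\mathfrak Mr(t)+6|b|\min(\lambda,1/t). \tag{10}
$$

*Consequently, for $(r,b)\in\mathcal D$ there is $F$ with $\|F\|_{L^2(0,1)}\le C$ such that $\|R_{\mathcal T}(t)\|_{L^2(\Omega)}\le F(t)$ a.e. for all grids $\mathcal T$.*

*Proof.* Let $I\in\mathcal T$ contain $t$. It suffices to bound $\lambda^2|p_{\mathcal T}(\tau_k)|$ by the right-hand side of (10) for each endpoint $\tau_k<1$ of $I$. With $g$ from Lemma 3.1,

$$
p_{\mathcal T}(\tau_k)=\int_0^1rg\,dt+bg_0.
$$

Define $K=|g_k|$ on $I$ and $K=\hat g$ elsewhere. Then $|g|\le K$, and (a) gives $\int K\le2\int\hat g\le6\lambda^{-2}$. By (b) and (c), the nonempty superlevel sets of $K$ are intervals containing $t$. Integrating over the levels, we get

$$
\int_0^1|r|K\le\mathfrak Mr(t)\int_0^1K\le6\lambda^{-2}\,\mathfrak Mr(t).
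$$

Since $K\ge|g_0|$ on $[0,t]$, we also have $t|g_0|\le6\lambda^{-2}$. Moreover $|g_0|\le1/\lambda$ by (a). This proves (10).

For the second claim take

$$
F(t)^2=\sum_m\big(|r_m(t)|+6\,\mathfrak Mr_m(t)+6|b_m|\min(\lambda_m,1/t)\big)^2
$$

and use $\int_0^\infty\min(\lambda,1/t)^2\,dt=2\lambda$. ∎

In particular, the indicators (5) are finite on $\mathcal D$.

### 3.2 A-posteriori error estimate

The solution of the dual problem $B(z,v)=v(0)/\alpha$, $v\in X$, is

$$
z(t)=e^{-\lambda t}\,\frac{1-e^{-2\lambda(1-t)}}{2\alpha\lambda+1-e^{-2\lambda}}. \tag{11}
$$

It satisfies $z''=\lambda^2z$ and $0\le z(t)\le e^{-\lambda t}/(1+\alpha\lambda)$. We denote its Galerkin approximation on a grid $\mathcal S$ by $z_{\mathcal S}$.

**Lemma 3.3.** *Let $\mathcal S$ be any refinement of $\mathcal T$, including $\mathcal T$ itself. With $h_j$, $s_j$ and $D_j$ taken from $\mathcal T$, each mode satisfies*

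$$
\frac{|p(0)-p_{\mathcal S}(0)|}{\alpha}\le\frac4{1+\alpha\lambda}\sum_js_j^2D_j\,h_j^{1/2}\,\|R_{\mathcal T}\|_{L^2(I_j)}.
$$

*Proof.* Let $w=z-z_{\mathcal S}$. Galerkin orthogonality on both grids and $X_{\mathcal T}\subset X_{\mathcal S}$ give

$$
\frac{p(0)-p_{\mathcal S}(0)}\alpha=B(p-p_{\mathcal S},w)=B(p-p_{\mathcal T},w-\Pi_{\mathcal T}w)=\int_0^1R_{\mathcal T}\,(w-\Pi_{\mathcal T}w)\,dt. \tag{12}
$$

The last equality holds because $w-\Pi_{\mathcal T}w$ vanishes at all nodes of $\mathcal T$.

Let $\zeta$ be either $z$ or $z_{\mathcal S}$. We first show that

$$
\|\zeta\|_{L^\infty(I_j)}\le\frac{D_j}{1+\alpha\lambda}. \tag{13}
$$

For $z$ this follows from $e^{-\lambda h_i}\le(1+s_i)^{-1}$. For $z_{\mathcal S}$, apply Lemma 3.1(a) and (c) on $\mathcal S$ with $k=0$ and $g=\alpha z_{\mathcal S}$. Within each interval of $\mathcal T$, combine the factors by means of

$$
\prod_i\big(1+\min(1,x_i)\big)\ge1+\min\Big(1,\sum_ix_i\Big),\qquad x_i\ge0.
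$$

Next, let $Y\in H_0^1(I_j)$ solve $Y''=\lambda^2\zeta$, so that $\|Y\|_{L^\infty(I_j)}\le\frac18\lambda^2h_j^2\|\zeta\|_{L^\infty(I_j)}$. For $\zeta=z$ we have $\zeta-\Pi_{\mathcal T}\zeta=Y$ on $I_j$. For $\zeta=z_{\mathcal S}$, every $v\in X_{\mathcal S}$ which vanishes outside the interior of $I_j$ satisfies

$$
\int(\zeta-\Pi_{\mathcal T}\zeta)'v'=-\lambda^2\int\zeta v=\int Y'v'=\int(\Pi_{\mathcal S}Y)'v'.
$$

Therefore

$$
z_{\mathcal S}-\Pi_{\mathcal T}z_{\mathcal S}=\Pi_{\mathcal S}Y\quad\text{on }I_j. \tag{14}
$$

In both cases,

$$
\|\zeta-\Pi_{\mathcal T}\zeta\|_{L^\infty(I_j)}\le\min\big(2,\tfrac18\lambda^2h_j^2\big)\|\zeta\|_{L^\infty(I_j)}\le\frac{2s_j^2D_j}{1+\alpha\lambda}.
$$

Insert this into (12) and use $\|R_{\mathcal T}\|_{L^1(I_j)}\le h_j^{1/2}\|R_{\mathcal T}\|_{L^2(I_j)}$. ∎

We now sum over the modes.

**Theorem 3.4.** *Let all steps of $\mathcal T$ be at most $h$, and let $\mathcal S$ be any refinement of $\mathcal T$. For $(r,b)\in\mathcal D$ and $0<\delta\le h$,*

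$$
\|u-u_{\mathcal S}\|_{L^2(\Omega)}\le C\,\Psi(h,\alpha+\delta)\Big(\eta_{\mathcal T}^{\max}+\delta\,\|R_{\mathcal T}\|_{L^2(\Omega_T)}\Big).
$$

*Proof.* Put $\sigma=\alpha+\delta$, $\bar\lambda_m=\min(\lambda_m,1/\delta)$ and $\rho_{j,m}=\|R_{\mathcal T,m}\|_{L^2(I_j)}$. Since $1+\sigma\bar\lambda_m\le2(1+\alpha\lambda_m)$, Lemma 3.3 gives

$$
|u_m-u_{\mathcal S,m}|\le\frac8{1+\sigma\bar\lambda_m}\sum_js_j(\lambda_m)^2D_j(\lambda_m)\,h_j^{1/2}\rho_{j,m}=U_m+V_m.
$$

Here $U_m$ collects the terms with $h_j\le\delta$, and $V_m$ collects the others.

*Short intervals.* If $h_j\le\delta$, then $s_j(\lambda_m)\le\bar\lambda_m\delta$. By (8), $U_m\le16\,\delta^{3/2}\sigma^{-1}\|R_{\mathcal T,m}\|_{L^2(0,1)}$. Hence

$$
\Big(\sum_mU_m^2\Big)^{1/2}\le\frac{16\,\delta^{3/2}}{\alpha+\delta}\,\|R_{\mathcal T}\|_{L^2(\Omega_T)}. \tag{15}
$$

This has the required form by (7), because $\delta\le\min(h,\sigma)$.

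*Long intervals.* For $\nu\in2^{\mathbb Z}$ let $G_\nu=\{m:\nu\le\bar\lambda_m<2\nu\}$. If $m\in G_\nu$ and $h_j>\delta$, then

$$
s_j(\lambda_m)=s_j(\bar\lambda_m)\le2s_j(\nu),\qquad D_j(\lambda_m)\le D_j(\nu).
$$

We have $\sum_m\rho_{j,m}^2=\eta_{\mathcal T}(I_j)^2/h_j^2$ and $s_j(\nu)^2/h_j\le\min(\nu^2h,\nu)$. Minkowski's inequality and (8) therefore yield

$$
\Big(\sum_{m\in G_\nu}V_m^2\Big)^{1/2}\le\frac{32\,\eta^{\max}_{\mathcal T}}{1+\sigma\nu}\sum_j\frac{s_j(\nu)^2D_j(\nu)}{h_j^{1/2}}\le\frac{64\,\eta^{\max}_{\mathcal T}}{1+\sigma\nu}\min(\nu^2h,\nu)^{1/2}.
$$

It remains to sum the squares over $\nu$. The summand below changes by a bounded factor on each interval $[\nu,2\nu]$. Comparing with an integral in $x=\sigma\nu$, we find

$$
\sum_{\nu\in2^{\mathbb Z}}\frac{\min(\nu^2h,\nu)}{(1+\sigma\nu)^2}\le\frac{Ch}{\sigma^2}\int_0^\infty\frac{x\,dx}{(1+hx/\sigma)(1+x)^2}.
$$

Put $q=\sigma/h$. The integral over $(0,q)$ is at most $\log(1+q)$. The integral over $(q,\infty)$ is at most $q/(1+q)\le\log(1+q)$. The sum is thus bounded by $C\,\Psi(h,\sigma)^2$. ∎

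Letting $\delta\to0$ gives a sharper form of (2).

**Corollary 3.5.** *If $(r,b)\in\mathcal D$ and all steps of $\mathcal T$ are at most $h$, then*

$$
\|p(0)-p_{\mathcal T}(0)\|_{L^2(\Omega)}^2\le C\,h\log\Big(1+\frac\alpha h\Big)\max_{I\in\mathcal T}\eta_{\mathcal T}(I)^2.
$$

On an equidistant grid with $N$ intervals and equal indicators, this bound is $CN^{-2}\log(1+\alpha N)$ times the sum in (2). A large gap in (2), as observed in [14], is therefore to be expected.

### 3.3 Convergence order of the cycle

**Theorem 3.6 (Upper bound).** *For a rule of maximum type with parameter $\vartheta$ and for $N\ge2N_0$,*

$$
E(N,N_0,\alpha)\le\frac C\vartheta\,N^{-3/2}\,\Psi\big(N_0^{-1},\alpha+N^{-3/2}\big).
$$

*Proof.* Take $F$ from Lemma 3.2 and write $\|F\|=\|F\|_{L^2(0,1)}$. Put

$$
\varepsilon=\vartheta\min_{\ell\le L}\eta^{\max}_{\mathcal T_\ell}.
$$

We claim that $\varepsilon\le CN^{-3/2}$, and we may assume $\varepsilon>0$.

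The intervals marked in steps $0,\dots,L$ are distinct. Their number is $\#\mathcal T_{L+1}-N_0>N/2$, and each of them satisfies $|I|\,\|F\|_{L^2(I)}\ge\varepsilon$. Those of a given length $x=2^{-i}/N_0$ are disjoint, so there are at most $\min(x^{-1},x^2\|F\|^2\varepsilon^{-2})$ of them. Summing the two geometric series which meet at $x=(\varepsilon/\|F\|)^{2/3}$ gives

$$
N/2\le4\,(\|F\|/\varepsilon)^{2/3}.
$$

This proves the claim.

Hence $\eta^{\max}_{\mathcal T_\ell}\le C\vartheta^{-1}N^{-3/2}$ for some $\ell\le L$. Apply Theorem 3.4 with $\mathcal T=\mathcal T_\ell$, $\mathcal S=\mathcal T_L$, $h=1/N_0$ and $\delta=N^{-3/2}$, and use $\|R_{\mathcal T_\ell}\|_{L^2(\Omega_T)}\le\|F\|\le C$. ∎

## 4 Construction of unfavorable data

An indicator records the size of the residual on an interval, but not its spatial frequency. Section 4.1 uses this freedom to construct data with prescribed indicators and a large error. Section 4.2 applies the construction to the marking rules. Section 4.3 gives a single smooth example which works for all large $N$.

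In Sections 4.1 and 4.2, the constants $c>0$ depend only on $\Lambda$ from (3) and on the parameter of the marking rule.

### 4.1 Data with prescribed indicators

Let $\mathcal L$ be the Lebesgue measure on $[0,1]$ and $\Delta$ the unit point mass at $0$.

**Lemma 4.1.** *Let $\mathcal T$ be a grid and $\mu$ a measure on $[0,1]$ of total mass at most $2$. There are data $(r,0)\in\mathcal D$ such that, on $\mathcal T$ and on every coarser grid, the discrete adjoint state vanishes and*

$$
\eta(I)^2=\tfrac12|I|^2\mu(I). \tag{16}
$$

*These data satisfy the following bounds for $a>0$.*

*(a) If $\mu\ge a^2\Delta$, then*

$$
\|u-u_{\mathcal T}\|_{L^2(\Omega)}\ge c\,a\,\frac{h_1^{3/2}}{\alpha+h_1}.
$$

*(b) Let $\mu\ge a^2\mathcal L$ and $\max(\alpha,64h)\le\sigma\le2$. Suppose that all intervals of $\mathcal T$ have length at most $h$, and that those contained in $[0,\frac14]$ have length at least $\gamma h$. Then*

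$$
\|u-u_{\mathcal T}\|_{L^2(\Omega)}\ge c\,\gamma^2a\,h^{3/2}\,\Psi(h,\sigma).
$$

*Proof.* On $I_j$ write $t=\tau_{j-1}+h_jx$ and put $\psi_j(t)=(5/h_j)^{1/2}(6x^2-6x+1)$. This function has norm one in $L^2(I_j)$ and is orthogonal to affine functions.

For each integer $k\ge0$, choose by (3) an index $m(k)$ with $2^k\le\lambda_{m(k)}\le\Lambda2^k$. Define

$$
r=\big(\tfrac12\mu(I_j)\big)^{1/2}\,\psi_j\,\varphi_{m(k)}\quad\text{on }I_j,\qquad\text{where }2^{-k-1}<\tau_j\le2^{-k}.
$$

Then $\|r\|_{L^2(\Omega_T)}\le1$, and the right-hand side of (4) vanishes on $X_{\mathcal T}$. The discrete adjoint state is therefore zero on $\mathcal T$ and on all coarser grids, and (16) follows.

The $m$-th coefficient of $u_{\mathcal T}-u=p(0)/\alpha$ is $\int_0^1r_mz\,dt$, with $z$ from (11) for $\lambda=\lambda_m$. Two integrations by parts give

$$
\int_{I_j}\psi_jz\,dt=\frac{\sqrt5}2\,\lambda^2h_j^{5/2}\int_0^1x^2(1-x)^2\,z(\tau_{j-1}+h_jx)\,dx\ge0. \tag{17}
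$$

Let $J_k=\{j:2^{-k-1}<\tau_j\le2^{-k},\ \tau_{j-1}\le\frac12\}$. For $j\in J_k$, $\lambda=\lambda_{m(k)}$ and $x\le\frac12$, we have $t\le\frac34$, $\lambda\ge1$ and $\lambda t\le\Lambda$. Thus $z(t)\ge c/(1+\alpha\lambda)$ by (11). Since $\lambda>1/(2\tau_j)$, the integral (17) is at least $c\,h_j^{5/2}/(\tau_j(\alpha+\tau_j))$.

All contributions (17) are nonnegative. Even if some of the indices $m(k)$ coincide, we therefore obtain

$$
\|u-u_{\mathcal T}\|_{L^2(\Omega)}^2\ge c\sum_{k\ge0}\Big(\sum_{j\in J_k}\frac{\mu(I_j)^{1/2}h_j^{5/2}}{\tau_j(\alpha+\tau_j)}\Big)^2. \tag{18}
$$

The term $j=1$ gives (a).

For (b), consider those $k$ with $4h\le2^{-k}\le\sigma/8$. Since $\sigma\ge64h$, their number is at least $c\log(1+\sigma/h)$. For such $k$, the intervals $I_j$ with $j\in J_k$ lie in $[0,\frac14]$. They cover $(2^{-k-1},2^{-k}-h]$, so their total length is at least $2^{-k}/4$. Furthermore,

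$$
\mu(I_j)^{1/2}h_j^{5/2}\ge a\gamma^2h^2h_j,\qquad\tau_j(\alpha+\tau_j)\le2^{1-k}\sigma.
$$

The inner sum in (18) is thus at least $a\gamma^2h^2/(8\sigma)$, which proves (b). ∎

**Remark 4.2 (Equidistant grids and sharpness of the estimate).** On the equidistant grid with $N$ intervals, take $\delta=1/N$ in the proof of Theorem 3.4. All intervals are then short, and (15) bounds the error on $\mathcal D$ by $CN^{-3/2}/(\alpha+N^{-1})$. Lemma 4.1(a) with $\mu=\Delta$ gives the matching lower bound.

The factor $h\log(1+\alpha/h)$ in Corollary 3.5 is optimal for every $h=1/n$ and every $\alpha\in(0,1]$. If $\alpha\ge64h$, use (b) on the equidistant grid with $\mu=\mathcal L$ and $\sigma=\alpha$. Otherwise use (a) and (7) with $\mu=\Delta$, on a grid with steps at most $h$ and $h_1=\alpha/64$.

### 4.2 Lower bounds for the adaptive cycle

We apply Lemma 4.1 as follows. Given a measure $\mu$, run the marking rule with the values (16) in place of the indicators, and obtain $\mathcal T_0,\dots,\mathcal T_{L+1}$. Then take the data of the lemma for $\mathcal T=\mathcal T_L$. Their true indicators equal (16) in steps $0,\dots,L$. The actual cycle therefore produces the same grids and has the same output. Consequently, the bounds (a) and (b) for $\mathcal T_L$ are lower bounds for $E(N,N_0,\alpha)$.

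**Theorem 4.3 (Lower bounds).** *Let $N\ge N_0\ge1$, $0<\alpha\le1$ and $\sigma=\alpha+N^{-3/2}$.*

*(i) Every selective rule satisfies $E(N,N_0,\alpha)\ge c\,N^{-3/2}\,\Psi(N_0^{-1},\sigma)$.*

*(ii) Every monotone rule satisfies $E(N,N_0,\alpha)\ge c\,N^{-3/2}\,\Psi(N^{-1},\sigma)$.*

*Proof.* Put $\delta=N^{-3/2}$, so that $\delta\le\sigma\le2$. The function $x\mapsto x^{3/2}/(\alpha+x)$ is increasing. Lemma 4.1(a) and (7) thus give, for the first step $h_1$ of $\mathcal T_L$ and every $h>0$,

$$
\mu\ge(\delta/\sigma)^2\Delta\ \text{ and }\ h_1\ge c\sigma\quad\Longrightarrow\quad E\ge c'\delta\sigma^{-1/2}\ge c'\delta\,\Psi(h,\sigma). \tag{19}
$$

(i) Let $h=1/N_0$, and let $\mathcal L^+$ be the restriction of $\mathcal L$ to $(\frac12,1]$. If $\mu\ge\mathcal L^+$, then every grid with at most $N$ intervals satisfies

$$
\sum_I|I|^2\mu(I)\ge\sum_I\mathcal L^+(I)^3\ge\frac1{8N^2}.
$$

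By selectivity, every interval marked up to step $L$ obeys

$$
|I|^2\mu(I)\ge\kappa\delta^2/8. \tag{20}
$$

*Case $\sigma\le64h$.* Choose $\mu=\mathcal L^++(\delta/\sigma)^2\Delta$. By (20), a marked interval $[0,x]$ has $x>\frac12$ or $x\ge\sigma\sqrt{\kappa/8}$. The first step of $\mathcal T_L$ equals either $h$ or half of such an $x$. Hence $h_1\ge\sqrt\kappa\,\sigma/64$, and (19) applies.

*Case $\sigma>64h$.* Choose $\mu=\mathcal L^++a^2\mathcal L$ with $a=\delta h^{-3/2}\le1$. By (20), marked intervals inside $[0,\frac12]$ have length at least $\kappa^{1/3}h/2$. An interval of $\mathcal T_L$ inside $[0,\frac14]$ is either an initial interval or a half of such a marked one. Lemma 4.1(b) applies with $\gamma=\kappa^{1/3}/4$ and gives $E\ge c\,\delta\,\Psi(h,\sigma)$.

(ii) *Case $\sigma\le256/N$.* Choose $\mu=\mathcal L+a^2\Delta$ with $a=\delta/\sigma$. Let $x_\ell$ be the first step and $k_\ell$ the largest step of $\mathcal T_\ell$. Put $Q_\ell=x_\ell^3+a^2x_\ell^2$, which is the value of $|I|^2\mu(I)$ on the first interval. We claim that

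$$
k_\ell^3\le8Q_\ell. \tag{21}
$$

This holds for $\ell=0$. For the induction step, note that $k_{\ell+1}\le k_\ell$ and $Q_{\ell+1}\ge Q_\ell/8$. There are three possibilities.

- If the first interval is not marked, then $Q_{\ell+1}=Q_\ell$ and (21) persists.
- If $k_\ell^3\le Q_\ell$, then $k_{\ell+1}^3\le Q_\ell\le8Q_{\ell+1}$.
- If the first interval is marked and $k_\ell^3>Q_\ell$, then monotonicity forces all intervals of length $k_\ell$ to be marked. Hence $k_{\ell+1}^3\le k_\ell^3/8\le Q_\ell\le8Q_{\ell+1}$.

Since $k_L\ge1/N$, (21) gives $x_L^3\ge\delta^2/16$ or $a^2x_L^2\ge\delta^2/16$. Therefore $x_L\ge\min(\frac1{3N},\frac\sigma4)\ge c\sigma$, and (19) applies.

*Case $\sigma>256/N$.* Choose $\mu=\mathcal L$. An interval can now be marked only if all longer intervals are marked. By induction, the steps of each grid differ by a factor of at most two. Moreover $N/2<\#\mathcal T_L\le N$, because one step of the cycle at most doubles the number of intervals. All steps of $\mathcal T_L$ thus lie in $[\frac1{2N},\frac4N]$. Lemma 4.1(b) with $h=4/N$, $\gamma=1/8$ and $a=1$ completes the proof, since $\Psi$ increases in $h$. ∎

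Combining this with Theorem 3.6 gives the main result. We write $\simeq$ for two-sided bounds whose constants depend only on $\Lambda$ and, in (22), on $\vartheta$.

**Corollary 4.4 (Exact orders).** *Let $0<\alpha\le1$ and $\sigma=\alpha+N^{-3/2}$. For every rule of maximum type and all $N\ge2N_0$,*

$$
E(N,N_0,\alpha)\simeq\frac{N^{-3/2}}\sigma\sqrt{\frac{\log(1+N_0\sigma)}{N_0}}. \tag{22}
$$

*For $N\ge2$, the infimum over all monotone rules and all $N_0\le N$ satisfies*

$$
\inf E(N,N_0,\alpha)\simeq\frac{\sqrt{\log(1+N\sigma)}}{N^2\sigma}. \tag{23}
$$

*The order (23) is attained by starting from $N_0=\lfloor N/2\rfloor$ intervals and always bisecting one interval with the largest indicator.*

*Proof.* Formula (22) follows from Theorems 3.6 and 4.3(i). The lower bound in (23) is Theorem 4.3(ii). The stated rule is monotone and of maximum type with $\vartheta=1$. For it, Theorem 3.6 gives the upper bound in (23), because $1/N_0\le3/N$ and $\Psi(3/N,\sigma)\le\sqrt3\,\Psi(1/N,\sigma)$. ∎

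For fixed $N_0$, the right-hand side of (22) is comparable to $N^{-3/2}\sigma^{-1/2}$. For $\alpha\le N^{-3/2}$, both (22) and (23) are comparable to $N^{-3/4}$.

By Theorem 4.3(i), standard Dörfler marking with $\theta<1$ cannot improve on (22). For large $\theta$ it is strictly worse uniformly in $\alpha$, because it uses up its $N$ intervals in too few steps.

**Theorem 4.5 (Dörfler marking).** *Consider a rule of Dörfler type with parameter $\theta\in(0,1]$, and put*

$$
\omega=\Big(\log_2\frac4{4-3\theta}\Big)^{-1}.
$$

*If $N\ge N_0$ and $\alpha\le N^{-2\omega}$, then $E(N,N_0,\alpha)\ge c\,N^{-\omega}$. The exponent satisfies $\omega<3/4$ exactly when*

$$
\theta>\tfrac43\big(1-2^{-4/3}\big)=0.804\ldots
$$

*Proof.* Choose $\mu=\mathcal L+\Delta$ and put $S_\ell=\sum_{I\in\mathcal T_\ell}|I|^2\mu(I)$. Bisection of an interval reduces its contribution to one quarter. Hence

$$
S_{\ell+1}\le(1-\tfrac34\theta)S_\ell=2^{-1/\omega}S_\ell.
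$$

Since $S_0=2N_0^{-2}$ and $S_L\ge\sum_I|I|^3\ge N^{-2}$, we obtain $2^{-L}\ge(N_0^2/(2N^2))^\omega$. As $\omega\ge\frac12$, the first step of $\mathcal T_L$ satisfies

$$
h_1\ge2^{-L}/N_0\ge2^{-\omega}N^{-2\omega}.
$$

Lemma 4.1(a) with $a=1$ gives the bound. The last statement follows by solving $\omega<3/4$ for $\theta$. ∎

**Remark 4.6 (Reduced indicator).** The computations in [14, Section 4.3] omit the term $\mathcal A^2p_{\mathcal T}$ from (5). This term vanishes for the data of Lemma 4.1, so Theorems 4.3 and 4.5 also hold for the reduced indicator. Our upper bounds and the following example concern the full indicator (5).

### 4.3 A smooth example

The data above depend on $N$ and are discontinuous in time. We now show that the order $3/2$ also occurs for fixed smooth data.

Assume $\lambda:=\lambda_1\le1$. This holds for the operator $\mathcal A=-0.1\,\partial_x^2$ on $(0,1)$ used in [14]. Let $\chi(t)=e^{-1/t}$, and let $P\in C^\infty[0,1]$ solve $P''=\chi$ with $P(0)=P(1)=0$. Choose

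$$
r=(\lambda^2P-\chi)\,\varphi_1,\qquad b=-P'(0)\,\varphi_1. \tag{24}
$$

Then $p=P\varphi_1$ for every $\alpha$.

**Theorem 4.7.** *Let $\lambda_1\le1$ and $0<\alpha\le1$, and take the data (24). The equidistant grid $\mathcal T$ with $N$ intervals satisfies*

$$
\|u-u_{\mathcal T}\|_{L^2(\Omega)}\le\frac1{12N^2}.
$$

*For every rule of maximum type and every $N_0$, the output of the cycle satisfies*

$$
\|u-u_{\mathcal T_L}\|_{L^2(\Omega)}\ge\frac c{N^{3/2}(\log N)^3}\qquad\text{for all }N\ge N_1.
$$

*The constants $c>0$ and $N_1$ depend only on $\lambda_1$, $\vartheta$ and $N_0$.*

*Proof.* Only the first mode is present. On a grid $\mathcal T$, let $P_{\mathcal T}$ be the Galerkin approximation of $P$ and put

$$
\beta=\Pi_{\mathcal T}P-P,\qquad\xi=\Pi_{\mathcal T}P-P_{\mathcal T}.
$$

Convexity gives $\beta\ge0$. Since $\beta$ vanishes at the nodes,

$$
B(\xi,v)=B(\beta,v)=\lambda^2\int_0^1\beta v\,dt\qquad\forall v\in X_{\mathcal T}. \tag{25}
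$$

*Step 1: The error.* Taking $v=z_{\mathcal T}$ gives $\|u-u_{\mathcal T}\|_{L^2(\Omega)}=\lambda^2\,|\int_0^1\beta z_{\mathcal T}\,dt|$. The Cauchy–Schwarz inequality yields

$$
\alpha^{-2}=B(z_{\mathcal T},1-t)^2\le\frac{z_{\mathcal T}(0)}\alpha\cdot\frac{10}{3\alpha},
$$

so $z_{\mathcal T}(0)\ge\frac3{10}$. By Lemma 3.1, $|z_{\mathcal T}|\le z_{\mathcal T}(0)\le1$.

Apply (14) with $[0,1]$ as the coarse interval. There $|Y(t)|\le\frac12z_{\mathcal T}(0)\,t(1-t)$, and hence

$$
|z_{\mathcal T}(t)-z_{\mathcal T}(0)(1-t)|\le\tfrac12z_{\mathcal T}(0)(1-t).
$$

It follows that

$$
\frac{3\lambda^2}{20}\int_0^1(1-t)\,\beta\,dt\le\|u-u_{\mathcal T}\|_{L^2(\Omega)}\le\int_0^1\beta\,dt. \tag{26}
$$

On the equidistant grid, $0\le\chi\le1$ gives $\int\beta\le N^{-2}/12$. This is the first claim.

*Step 2: The marked intervals.* Put $\tilde\eta(I)=|I|\,\|\chi\|_{L^2(I)}$ and $\Gamma=\max_{I\in\mathcal T}\tilde\eta(I)$. The standard interpolation estimate reads $\|\beta\|_{L^2(I)}\le\pi^{-2}|I|\,\tilde\eta(I)$. Using $\|\xi\|_{L^\infty}^2\le B(\xi,\xi)$ and (25), we get

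$$
\|\xi\|_{L^\infty}\le\|\beta\|_{L^1}\le\pi^{-2}\sum_I|I|^{3/2}\tilde\eta(I)\le\Gamma/9.
$$

The residual is $-\chi+\lambda^2(\xi-\beta)$. Therefore

$$
|\eta_{\mathcal T}(I)-\tilde\eta(I)|\le\tfrac29|I|^{3/2}\,\Gamma.
$$

In particular $\eta_{\mathcal T}^{\max}\ge\frac79\Gamma$, and a marked interval with $|I|\le\vartheta$ has $\tilde\eta(I)\ge\vartheta\Gamma/2$.

If $\#\mathcal T\le N$, some interval meets $[\frac12,1]$ in a set of length at least $1/(2N)$. Thus $\Gamma\ge e^{-2}(2N)^{-3/2}$. With $c_1=\vartheta e^{-2}/6$, every interval of length at most $\vartheta$ which is marked up to step $L$ satisfies

$$
\tilde\eta(I)>c_1N^{-3/2}. \tag{27}
$$

*Step 3: A region which stays coarse.* Put $s=(\log N)^{-2}$ and define $t_*$ by $s^{3/2}\chi(t_*)=c_1N^{-3/2}$. Then $t_*\log N\to\frac23$ as $N\to\infty$. For large $N$ we therefore have $s\le\min(\vartheta,1/N_0)$ and $3s<t_*<\frac12$.

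By (27), no interval $I\subset[0,t_*]$ with $|I|\le s$ is marked up to step $L$. Hence every interval of $\mathcal T_L$ which meets $W=[t_*-3s,\,t_*-s]$ is longer than $s/2$, since otherwise its parent would be such an interval.

Consequently, $W$ contains an interval $J$ of length $s/2$ without interior nodes. On $J$ we have $\beta\ge0$ and $-\beta''\ge\chi(t_*-3s)$, so

$$
\int_J\beta\,dt\ge\frac{s^3}{96}\,\chi(t_*-3s).
$$

Finally, $\chi(t_*-3s)/\chi(t_*)\to e^{-27/4}$ and $s^3\chi(t_*)=c_1N^{-3/2}(\log N)^{-3}$. Since $J\subset[0,\frac12]$, the lower bound in (26) proves the second claim. ∎

## 5 Conclusion and outlook

On the class (6), we have determined the worst-case error of the cycle of [14] for maximum marking and for the best monotone marking. Started from a fixed grid, maximum marking has the same order $3/2$ for fixed $\alpha$ as the equidistant grid, and it can lose against that grid on smooth data. Its gain in worst-case order appears for small $\alpha$, where it raises the uniform order from $1/2$ to $3/4$.

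Spending half of the intervals on the initial grid improves the error for fixed $\alpha$ to $N^{-2}\sqrt{\log N}$. No monotone rule does better by more than a constant factor. Within this bisection cycle, further progress in the worst case requires a different ranking of the intervals, for example one which uses their distance from $t=0$ or the spatial frequencies of the residual.

For Dörfler marking we have proved only lower bounds. It remains open whether it attains (22) for small bulk parameters, and whether the threshold in Theorem 4.5 is sharp. Our proofs also use the decoupling into eigenmodes, so they do not cover control constraints, partial observations or time-dependent operators.
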